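# The Exact Convergence Domain of the Unsymmetric AOR Method for Symmetric Positive Definite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all real parameters for which the unsymmetric accelerated overrelaxation (UAOR) method converges for every symmetric positive definite matrix, of any order, whose diagonally scaled spectrum lies in a prescribed interval $(\alpha,\beta)$, where $0\le\alpha<1<\beta\le\infty$. The criterion consists of explicit scalar inequalities. It is the same for real and Hermitian matrices, and for the pointwise and blockwise methods. It admits parameters for which one of the two sweeps diverges.

*Key words*: System of linear equations, Unsymmetric relaxation method, Convergence domain, Symmetric positive definite matrix.

## 1. Introduction

Relaxation sweeps are basic tools for the system of linear equations

$$Ax=b \tag{1.1}$$

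with a symmetric, or Hermitian, positive definite matrix $A$. The accelerated overrelaxation (AOR) method of Hadjidimos [1] has two parameters $(\gamma,\omega)$ and contains the Jacobi, Gauss–Seidel and SOR methods. A forward AOR sweep with parameters $(\gamma_1,\omega_1)$, followed by a backward sweep with parameters $(\gamma_2,\omega_2)$, gives the UAOR method. Equal pairs give the symmetric AOR (SAOR) method [2], and $\gamma_j=\omega_j$ gives the unsymmetric SOR (USOR) method.

For a single sweep, convergence is governed by the Ostrowski–Reich theorem and its extensions [3, 4]. Bai and Huang [5] proved that the SAOR method converges when $\omega(2-\gamma)A_D+\omega(\gamma-\omega)A$ is positive definite, where $A_D$ is the block diagonal of $A$. They expressed this condition through the extreme eigenvalues of the Jacobi matrix. Their sufficient conditions for the UAOR method involve an auxiliary matrix built from the triangular parts of $A$, and are not reduced to spectral bounds. By the theory of alternating P-regular splittings (Benzi and Szyld [6]), the UAOR method converges when each sweep is a contraction in the energy norm. More is known for specially ordered matrices [4], and there are sufficient conditions for related methods with non-Hermitian matrices [7].

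For unequal sweeps and general symmetric positive definite matrices, however, we know of no necessary and sufficient condition. There are two obstacles. One sweep may compensate for the expansion caused by the other, so the sweeps cannot be estimated separately. Also, a counterexample must have a nilpotent triangular part, so a scalar model of divergence does not directly provide one.

In this paper we find the exact convergence domain, in all four parameters, for the class of matrices with prescribed bounds on the Jacobi spectrum (Theorem 3.1, with the degenerate parameters in Remark 4.1). The SAOR condition of [5] is the part of this domain where the two sweeps have equal parameters. The result concerns the whole class, and an individual matrix may allow further parameters. Non-Hermitian matrices are not treated.

Products of Cayley transforms, which we use in Section 2, are familiar from alternating direction methods; see, for example, [8]. Section 3 is related to the common Lyapunov problem for two matrices of order two [9], and one step uses the convexity argument of Dines [10]. Section 4 exploits the unboundedness of triangular truncation, which Oswald [11] used, through Toeplitz matrices, to study the worst-case rate of SOR.

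## 2. Review of the UAOR Method

Let $A=A_D-A_L-A_U$ be Hermitian positive definite. Here $A_D$ is block diagonal, $A_L$ is strictly block lower triangular and $A_U=A_L^*$, with respect to any partition. The UAOR iteration matrix is

$$\mathcal H=[I-\omega_2(A_D-\gamma_2A_U)^{-1}A]\,[I-\omega_1(A_D-\gamma_1A_L)^{-1}A],$$

and convergence means $\rho(\mathcal H)<1$. For $0\le\alpha<1<\beta\le\infty$, let $\mathcal A(\alpha,\beta)$ be the class of all such partitioned matrices, of all orders, for which $A_D^{-1}A$ has its spectrum in $(\alpha,\beta)$. Equivalently, the Jacobi spectrum lies in $(1-\beta,1-\alpha)$. The class $\mathcal A(0,\infty)$ contains every Hermitian positive definite matrix.

After scaling by $A_D^{-1/2}$ we may assume that

$$A=I-L-L^*,\qquad \mathcal H=\mathcal H(L)=[I-\omega_2(I-\gamma_2L^*)^{-1}A]\,[I-\omega_1(I-\gamma_1L)^{-1}A], \tag{2.1}$$

with $L$ nilpotent. We call an arbitrary square complex matrix $L$ *admissible* if $I-L-L^*$ has its spectrum in $(\alpha,\beta)$. We use (2.1) for such $L$ too, whenever the inverses exist.

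Except in Remark 4.1, we assume that

$$\omega_1\omega_2\ne0,\qquad(\gamma_1,\gamma_2)\ne(0,0). \tag{2.2}$$

For $j=1,2$ put

$$c_j=\frac{\gamma_j}{\omega_j},\qquad d_j=\frac{2-\gamma_j}{\omega_j},\qquad p_j(\lambda)=\frac{d_j}{\lambda}+c_j-1,$$

with $1/\infty=0$. Define the constants

$$\Gamma=\gamma_1+\gamma_2-\gamma_1\gamma_2,\qquad s=c_1+c_2,\qquad\delta=c_2-c_1,\qquad c=4c_1c_2,$$

and the following functions of $\lambda$:

$$\begin{gathered}S=p_1+p_2,\qquad Q=1+p_1p_2,\qquad E=c_2^2p_1+c_1^2p_2,\\ F=c_2p_1+c_1p_2,\qquad \ell=c_2p_1-c_1p_2.\end{gathered}$$

All of these except $Q$ are affine in $1/\lambda$. The slope of $F$ is

$$c_2d_1+c_1d_2=2\Gamma/(\omega_1\omega_2). \tag{2.3}$$

Expansion gives

$$\begin{gathered}F^2+c=\ell^2+cQ,\qquad ES=F^2+\delta^2p_1p_2=\ell^2+s^2p_1p_2,\\ sF=E+c_1c_2S,\qquad\delta\ell=E-c_1c_2S.\end{gathered} \tag{2.4}$$

For admissible $L$, set

$$T=A^{-1/2}(L-L^*)A^{-1/2},\qquad Z_1=p_1(A)-c_1T,\qquad Z_2=p_2(A)+c_2T,$$

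$$\mathcal N(\zeta)=Z_2Z_1+I+\zeta(Z_1+Z_2).$$

Every pair consisting of a Hermitian $A$ with spectrum in $(\alpha,\beta)$ and a skew-Hermitian $T$ arises in this way from an admissible $L$.

**Lemma 2.1.** *Suppose that $\mathcal H(L)$ is defined. Then it is similar to*

$$(Z_2+I)^{-1}(Z_2-I)(Z_1-I)(Z_1+I)^{-1}.$$

*It has the eigenvalue $1$ if and only if $Z_1+Z_2$ is singular. It has an eigenvalue $\mu\ne1$ if and only if $\mathcal N(\zeta)$ is singular at $\zeta=(\mu+1)/(\mu-1)$.*

*Proof.* Since $2L=I-A+(L-L^*)$, we have

$$Z_1+I=\frac2{\omega_1}A^{-1/2}(I-\gamma_1L)A^{-1/2},\qquad Z_2+I=\frac2{\omega_2}A^{-1/2}(I-\gamma_2L^*)A^{-1/2}.$$

Thus the stated product is $A^{1/2}\mathcal H(L)A^{-1/2}$. The rest follows from

$$(Z_2-I)(Z_1-I)-\mu(Z_2+I)(Z_1+I)=(1-\mu)(Z_2Z_1+I)-(1+\mu)(Z_1+Z_2).\qquad\square$$

Note that $\operatorname{Re}\zeta$ has the sign of $|\mu|-1$. The proof also shows that sweep $j$ is a strict contraction in the energy norm exactly when $p_j(A)$ is positive definite. For the SAOR method, $\omega^2Ap_1(A)$ is the scaled form of the matrix in the condition of [5].

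In order one, write $A=\lambda$ and $T=ik$. The numbers $z_1=p_1(\lambda)-ic_1k$ and $z_2=p_2(\lambda)+ic_2k$ satisfy

$$|(z_1+1)(z_2+1)|^2-|(z_1-1)(z_2-1)|^2=4(SQ+k^2E). \tag{2.5}$$

Taking $\lambda=1$ and $k=0$ gives

$$|(1-\omega_1)(1-\omega_2)|<1\iff S(1)Q(1)>0. \tag{2.6}$$

## 3. Convergence Theory of the UAOR Method

When two points $\lambda,\lambda'$ are considered, a prime denotes the value at $\lambda'$.

**Theorem 3.1.** *Let $0\le\alpha<1<\beta\le\infty$ and assume* (2.2). *The following statements are equivalent.*

(I) *The UAOR method converges for every matrix in $\mathcal A(\alpha,\beta)$.*

(II) *The pointwise UAOR method converges for every real symmetric matrix with unit diagonal and spectrum in $(\alpha,\beta)$.*

(III) *The following four conditions hold:*

* (a) $|(1-\omega_1)(1-\omega_2)|<1$.
* (b) *$SQ\ge0$ and $E\ge0$ on $(\alpha,\beta)$.*
* (c) *If $\Gamma\ne0$, then $S$ has no zero in $(\alpha,\beta)$.*
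* (d) *If $\gamma_1\gamma_2\Gamma\ne0$ and $S>0$ on $(\alpha,\beta)$, then for all $\lambda,\lambda'\in(\alpha,\beta)$,*

$$|F-F'|\le\sqrt{ES}+\sqrt{E'S'}, \tag{3.1}$$

$$c_2^2p_1p_1'+c_1^2p_2p_2'+2c_1c_2+2|c_1c_2|\sqrt{QQ'}\ge0. \tag{3.2}$$

*If $\alpha>0$, it is equivalent to require* (3.1) *and* (3.2) *only for the pair $(\lambda,\lambda')=(\alpha,\beta)$.*

Clearly (I) implies (II). We prove here that (III) implies (I), and in Section 4 that (II) implies (III). Multiplying (3.2) by two gives the equivalent form

$$FF'+\ell\ell'+c+|c|\sqrt{QQ'}\ge0. \tag{3.3}$$

The next lemma will allow the two inequalities in (d) to control the whole unit circle.

**Lemma 3.1.** *Let $c_1c_2\ne0$ and let $\lambda,\lambda'\in(0,\infty]$ be distinct. Suppose that $S>0$, $Q\ge0$ and $E\ge0$ strictly between these points, and that* (3.1) *and* (3.2) *hold for this pair. Then for every $\theta\in[0,1]$ there is a real pair $(m,w)\ne(0,0)$ such that*

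$$M_\theta=\begin{pmatrix}mp_1-2c_1w&wr_\theta\\ wr_\theta&mp_2-2c_2w\end{pmatrix},\qquad r_\theta^2=\theta\ell^2+(1-\theta)s^2,$$

*is positive semidefinite at both $\lambda$ and $\lambda'$.*

*Proof.* The sign of $r_\theta$ is irrelevant. We take $r_0=s$ and $r_1=\ell$, so that $M_0$ and $M_1$ are affine in $1/\lambda$. Denote the diagonal entries by $a_1,a_2$. We regard $p_1,p_2$ as arbitrary affine functions of $1/\lambda$, and may therefore change the signs of $c_1,c_2,w$ simultaneously while keeping $p_1,p_2$ fixed.

*Step 1: $\theta=0$.* If $\delta=0$, take $(m,w)=(0,-c_1)$. Otherwise, in the basis $(1,1)^T,(c_2,c_1)^T$ the form $M_0$ has the matrix

$$\begin{pmatrix}mS&mF+\delta^2w\\ mF+\delta^2w&mE\end{pmatrix}.$$

Take $m=1$. By (3.1) there is a $w$ with $|F+\delta^2w|\le\sqrt{ES}$ and $|F'+\delta^2w|\le\sqrt{E'S'}$.

*Step 2: $\theta=1$.* Put

$$\Phi=\det M_1=p_1p_2m^2-2Fmw+(c-\ell^2)w^2,$$

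$$Q_1=1+\tfrac12(p_1p_2'+p_2p_1')=(FF'-\ell\ell'+c)/c.$$

Between the two points, $Q$ takes the values $(1-t)^2Q+2t(1-t)Q_1+t^2Q'$, where $0\le t\le1$. These values are nonnegative, so

$$Q_1+\sqrt{QQ'}\ge0. \tag{3.4}$$

Suppose first that $c>0$, and take $c_1,c_2>0$. Then

$$c\Phi=(mF-cw)^2-(m^2+cw^2)\ell^2,\qquad c_2a_1+c_1a_2=mF-cw.$$

With $m=\cos\varphi$ and $\sqrt c\,w=-\sin\varphi$, it therefore suffices to have

$$F\cos\varphi+\sqrt c\sin\varphi\ge|\ell|$$

at both points. By (2.4), this inequality defines an arc with centre $\arg(F+i\sqrt c)$ and half-length $\arg(|\ell|+i\sqrt{cQ})\in[0,\pi/2]$. Compare the cosine of the distance between the two centres with the cosine of the sum of the half-lengths. The arcs meet if

$$FF'+c\ge|\ell\ell'|-c\sqrt{QQ'},$$

and this follows from (3.3) and (3.4).

Suppose next that $c<0$, and take $c_2>0>c_1$. Then $\ell,\ell'\ge0$ by (2.4). Expanding $(F^2+c)(F'^2+c)=(\ell^2+cQ)(\ell'^2+cQ')$ gives

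$$\big(\ell'\sqrt Q+\ell\sqrt{Q'}\big)^2-(F-F')^2=\big(Q_1+\sqrt{QQ'}\big)\big(FF'+\ell\ell'+c-c\sqrt{QQ'}\big)\ge0. \tag{3.5}$$

For $0\le t\le1$, one quarter of the discriminant of the binary form $(1-t)\Phi+t\Phi'$ is

$$[(1-t)Q+tQ']\,[(1-t)\ell^2+t\ell'^2]-t(1-t)(F-F')^2.$$

This is nonnegative by the Cauchy–Schwarz inequality and (3.5). Hence no convex combination of $\Phi$ and $\Phi'$ is negative definite.

The image of the unit circle under $(\Phi,\Phi')$ is an ellipse, possibly degenerate. If the closed first quadrant missed this ellipse, it would also miss its convex hull, being connected and unbounded. Strict separation would then give a negative definite convex combination. So some $(m,w)\ne(0,0)$ satisfies $\Phi,\Phi'\ge0$, and we may take $m\ge0$. At both points $a_1a_2\ge0$ and $c_2a_1-c_1a_2=m\ell\ge0$, whence $a_1,a_2\ge0$.

*Step 3: general $\theta$.* Let $(m_0,w_0)$ and $(m_1,w_1)$ be the pairs found in Steps 1 and 2. Put

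$$e=\ell^2-s^2,\qquad\Psi=p_1p_2m^2-2Fmw-\delta^2w^2,$$

so that $\det M_\theta=\Psi-\theta ew^2$. If $ee'\ge0$, one of the two pairs serves for every $\theta$. We may thus assume $e<0<e'$.

At some intermediate point $\ell^2=s^2$, and there both pairs make $M_0$ positive semidefinite. Testing with $(1,1)^T$ gives $m_0,m_1\ge0$. Moreover, $m_j=0$ forces $\delta=0$ and $c_1w_j<0$. Hence the segment joining the two pairs avoids the origin. Along it, the diagonal entries are nonnegative at both $\lambda$ and $\lambda'$.

The form $\overline\Psi=(e'\Psi-e\Psi')/(e'-e)$ is nonnegative at both ends of the segment. We claim that it is nonnegative throughout. If $\delta\ne0$, this follows from the concavity of $\overline\Psi/m$ on $m>0$. If $\delta=0$, then $F=c_1S$, and $\overline\Psi$ is $m$ times a convex combination of the values of $p_1p_2m-2c_1Sw$ at $\lambda$ and $\lambda'$. This linear factor is nonnegative at both ends, including an end with $m_j=0$. The claim follows.

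If $w$ vanishes somewhere on the segment, the corresponding pair serves for every $\theta$. Otherwise a pair on the segment serves for those $\theta\in[0,1]$ that lie in

$$\big[\Psi/(ew^2),\ \Psi'/(e'w^2)\big].$$

These intervals are nonempty because $\overline\Psi\ge0$, and their endpoints vary continuously. Their union is therefore connected. It contains $0$ and $1$, and hence all of $[0,1]$. $\square$

*Proof that* (III) *implies* (I). Let $L$ be admissible and nilpotent.

Suppose first that $\Gamma=0$. Then $c_1c_2\ne0$ by (2.2), the function $F$ is constant, and $Z_2=(FI-c_2Z_1)/c_1$. The eigenvalues of $\mathcal H$ are the values of the rational function

$$\phi(z_1)=\frac{(z_1-1)(z_2-1)}{(z_1+1)(z_2+1)},\qquad z_2=\frac{F-c_2z_1}{c_1},$$

at the eigenvalues of $Z_1$. If $u$ is a unit eigenvector of $Z_1$, then $z_1,z_2$ have the form used in (2.5), with $1/\lambda=u^*A^{-1}u$ and $ik=u^*Tu$.

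If $\gamma_1=2$, then $\gamma_2=2$ and $SQ$ is a positive constant, so (2.5) gives $|\phi|<1$. Otherwise the points $p_1(\lambda)-ic_1k$, with $\lambda\in(\alpha,\beta)$ and $k\in\mathbb R$, fill an open strip or half-plane. There $|\phi|\le1$ by (b), any singularities being removable. Since $|\phi(p_1(1))|<1$ by (a), the maximum principle gives $|\phi|<1$ throughout.

Now let $\Gamma\ne0$. The matrices $tL$, $0\le t\le1$, are admissible and nilpotent, and $\rho(\mathcal H(0))<1$. By continuity, it suffices to exclude eigenvalues of modulus one for every admissible nilpotent $L$. The eigenvalue $1$ is impossible, because $Z_1+Z_2$ has the definite Hermitian part $S(A)$.

Suppose then that $\mathcal N(i\kappa)u=0$ with $\kappa$ real and $u\ne0$. Put $\eta=\sqrt{1+\kappa^2}$ and $\theta=\eta^{-2}$. Since $\mathcal N(i\kappa)=(Z_2+i\kappa I)(Z_1+i\kappa I)+\eta^2I$, there is a vector $v\ne0$ with

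$$(Z_1+i\kappa I)u=\eta v,\qquad(Z_2+i\kappa I)v=-\eta u. \tag{3.6}$$

Taking real parts of inner products gives

$$u^*p_1(A)u=\eta\operatorname{Re}v^*u=-v^*p_2(A)v. \tag{3.7}$$

Since $c_2Z_1-c_1Z_2^*=\ell(A)$, we also have

$$v^*(\ell(A)+i\kappa sI)u=\eta\,(c_1\|u\|^2+c_2\|v\|^2). \tag{3.8}$$

We show that $u$ and $v$ are proportional.

*Case 1: $c_1c_2=0$.* By symmetry take $c_1=0$. Then $p_1=E/c_2^2$ is nonnegative and nonconstant, and so is positive on $(\alpha,\beta)$. Substituting $u=\eta(p_1(A)+i\kappa I)^{-1}v$ into (3.7) gives

$$v^*\psi(A)v=0,\qquad\psi=\frac{p_1Q+\kappa^2S}{p_1^2+\kappa^2}.$$

By (b) and (c), $\psi$ does not change sign. It can vanish only where $\kappa=0$ and $Q=0$. The function $Q$ is a nonzero polynomial of degree at most two in $1/\lambda$ and does not change sign, so it has at most one zero in $(\alpha,\beta)$. Hence $v$ is an eigenvector of $A$, and $u$ is a multiple of $v$.

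*Case 2: $c_1c_2\ne0$.* Let $u_j,v_j$ be the coordinates of $u,v$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j$. We construct a Hermitian $2\times2$ matrix $M(\lambda)$ that is affine in $1/\lambda$, is not identically zero, is semidefinite of one sign on an open interval containing all $\lambda_j$, and satisfies

$$\sum_j(\bar u_j,\bar v_j)\,M(\lambda_j)\,(u_j,v_j)^T=0. \tag{3.9}$$

This is enough. An affine function of one sign that vanishes at an interior point vanishes identically. Hence the kernel of $M(\lambda)$ is independent of $\lambda$ and has dimension at most one, and by (3.9) it contains every $(u_j,v_j)^T$.

If $S>0$, apply Lemma 3.1 to two points of $(\alpha,\beta)$ that strictly enclose the spectrum of $A$, and put

$$M=\begin{pmatrix}mp_1-2c_1w&w(\ell-i\kappa s)/\eta\\ w(\ell+i\kappa s)/\eta&mp_2-2c_2w\end{pmatrix}.$$

This matrix is positive semidefinite at the two points, and hence between them. Equation (3.9) follows from (3.7) and the real part of (3.8). If $M$ vanished identically, then $mF\equiv cw$. As $F$ is nonconstant, this would force $m=w=0$.

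If $S<0$, then $Q\le0$ and $ES\le0$. Also $s\ne0$, since otherwise $E=c_1^2S<0$. Put

$$M=\begin{pmatrix}p_1&-(1-i\kappa\ell/s)/\eta\\ -(1+i\kappa\ell/s)/\eta&-p_2\end{pmatrix}.$$

Equation (3.9) follows from (3.7) and the imaginary part of (3.8). By (2.4),

$$\det M=-\theta Q-(1-\theta)ES/s^2\ge0.$$

Since $p_1p_2\le-1$, the entry $p_1$ never vanishes. So $M$ is nonzero and semidefinite of one sign.

Thus $u$ and $v$ are proportional in both cases. By (3.6), $u$ is an eigenvector of $Z_1$ and $Z_2$, and hence of $c_2Z_1+c_1Z_2=F(A)$. The function $F$ is injective by (2.3), so $u$ is an eigenvector of $A$. It is then an eigenvector of $T$, and therefore of both $L$ and $L^*$. Nilpotency gives $Lu=L^*u=0$. Consequently

$$\mathcal N(i\kappa)u=(Q(1)+i\kappa S(1))u\ne0$$

by (2.6), a contradiction. $\square$

Condition (d) was used only through Lemma 3.1. When $\alpha>0$, that lemma may be applied to the pair $(\alpha,\beta)$ instead. Conversely, (d) passes to this pair by continuity. Together with the next section, this proves the last sentence of Theorem 3.1.

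## 4. Necessity of the Convergence Conditions

We first show that eigenvalues belonging to an arbitrary admissible matrix can be approximated by eigenvalues belonging to strictly triangular ones. An approximate eigenvector would not suffice, because the iteration matrices are not normal. The construction below produces an exact one.

**Lemma 4.1.** *Let $X(\nu),Y(\nu)$ be $r\times r$ matrix functions, holomorphic near $\nu_0$. Suppose that $X(\nu_0)$ and $Y(\nu_0)$ are nonzero and have no common nontrivial invariant subspace. Let $L$ be admissible, and suppose that $\nu_0$ is an isolated point of the set of $\nu$ for which*

$$W=LWX(\nu)+L^*WY(\nu) \tag{4.1}$$

*has a nonzero solution $W$ with $r$ columns. Then every neighbourhood of $\nu_0$ contains a $\nu$ for which* (4.1) *has a nonzero solution with $L$ replaced by a real, strictly lower triangular, admissible matrix.*

*Proof. Step 1: a triangular dilation.* For an integer $q\ge2$, let

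$$f(z)=\frac1{q-1}\sum_{j=1}^{q-1}\Big(1-\frac jq\Big)z^j,\qquad g(z)=\Big(2\sum_{j=1}^q\frac1j\Big)^{-1}\sum_{j=1}^q\frac{z^j}j.$$

Then $f(1)=g(1)=1/2$. On $|z|=1$, the bounds for the Fejér kernel give $-1/(q-1)\le2\operatorname{Re}f\le1$. The uniform boundedness of the partial sums of $\sum_j(\sin jt)/j$ gives $|\operatorname{Im}g|=O(1/\log q)$.

Let $B$ be the lower shift matrix of order $n$, and let $\mathbf e=n^{-1/2}(1,\dots,1)^T$. Put

$$f_n=\frac{f(B)}{2\mathbf e^Tf(B)\mathbf e},\qquad g_n=\frac{g(B)}{2\mathbf e^Tg(B)\mathbf e},$$

$$K=f_n\otimes(L+L^*)+g_n\otimes(L-L^*),\qquad V=\mathbf e\otimes I.$$

The matrix $K$ is strictly lower triangular, and $V^*V=I$. For fixed $j$, both $B^j\mathbf e-\mathbf e$ and $(B^T)^j\mathbf e-\mathbf e$ tend to zero in norm as $n\to\infty$. So for fixed $q$ the two denominators tend to $1$, and

$$V^*KV=L,\qquad\|KV-VL\|\to0,\qquad\|K^*V-VL^*\|\to0. \tag{4.2}$$

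Furthermore,

$$K+K^*=(f_n+f_n^T)\otimes(L+L^*)+(g_n-g_n^T)\otimes(L-L^*).$$

The eigenvalues of a Hermitian Toeplitz matrix lie between the extreme values of its symbol. Hence the spectrum of $I-K-K^*$ lies within $O(1/\log q)+o(1)$ of the convex hull of $1$ and the spectrum of $I-L-L^*$. Fix $q$ so large that, for all large $n$, this spectrum lies in one compact subinterval of $(\alpha,\beta)$.

*Step 2: adding earlier and later unknowns.* By Burnside's theorem, $X(\nu_0)$ and $Y(\nu_0)$ generate the full matrix algebra. This algebra is simple and both matrices are nonzero. So there are finitely many words in $X,Y$, each containing both letters, whose values at $\nu_0$ span the algebra.

For each such word $\sigma_1\cdots\sigma_k$, attach two paths of length $k$ to a common root $0$. Order the vertices of the resulting tree subject to two requirements:

* On each path $0=j_0,j_1,\dots,j_k$, the vertex $j_i$ follows $j_{i-1}$ if $\sigma_i=X$, and precedes it if $\sigma_i=Y$.
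* The end vertex precedes the root on one of the two paths, and follows it on the other.

These requirements contain no directed cycle, because every word has both letters and different paths share only the root. Hence such a linear order exists.

Let $L_\varepsilon$ be the block matrix indexed by the ordered vertices that has $L$ in position $(0,0)$, has $\varepsilon I$ below the diagonal for each edge, and is zero elsewhere. Consider (4.1) for $L_\varepsilon$ as a linear system in $W$. At $\varepsilon=0$ its determinant equals that of the original system. By Hurwitz's theorem, it has nonzero solutions at points $\nu_\varepsilon\to\nu_0$.

For small $\varepsilon$, a Neumann series expresses all blocks of such a solution through its root block $W_0$. In particular $W_0\ne0$. The block at the end of a path with word $\sigma_1\cdots\sigma_k$ is

$$\varepsilon^kW_0\big(\sigma_1(\nu_\varepsilon)\cdots\sigma_k(\nu_\varepsilon)+O(\varepsilon)\big).$$

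For small $\varepsilon>0$, the matrices in parentheses still span the full algebra, both for the ends preceding the root and for those following it. Group the vertices before, at and after the root:

$$L_\varepsilon=\begin{pmatrix}L_{--}&0&0\\ L_{0-}&L&0\\ L_{+-}&L_{+0}&L_{++}\end{pmatrix},\qquad W=\begin{pmatrix}W_-\\ W_0\\ W_+\end{pmatrix}.$$

If $W_-\xi=0$, then $W_0C\xi=0$ for every $r\times r$ matrix $C$, so $\xi=0$. The same holds for $W_+$. Thus $W_\pm$ have left inverses $W_\pm^\dagger$.

*Step 3: exact correction.* Put

$$\Delta_-=-(KV-VL)W_0W_-^\dagger,\qquad\Delta_+=-(K^*V-VL^*)W_0W_+^\dagger,$$

$$\widehat L=\begin{pmatrix}L_{--}&0&0\\ VL_{0-}+\Delta_-&K&0\\ L_{+-}&L_{+0}V^*+\Delta_+^*&L_{++}\end{pmatrix},\qquad\widehat V=\operatorname{diag}(I,V,I).$$

The matrix $\widehat L$ is strictly lower triangular. By (4.2) we have $V^*\Delta_\pm=0$, and block multiplication gives

$$\widehat L\widehat VW=\widehat VL_\varepsilon W,\qquad\widehat L^*\widehat VW=\widehat VL_\varepsilon^*W.$$

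Hence $\widehat VW$ solves (4.1) for $\widehat L$ at $\nu_\varepsilon$.

The difference $\widehat L-\operatorname{diag}(0,K,0)$ has norm at most $O(\varepsilon)+\|\Delta_-\|+\|\Delta_+\|$, where the first term is uniform in $n$. Choose $\varepsilon$ small and then $n$ large. By Step 1, $\widehat L$ is admissible.

Finally, replace each entry $x+iy$ of $\widehat L$ by the block $\begin{pmatrix}x&-y\\ y&x\end{pmatrix}$. The resulting real matrix is strictly lower triangular and is unitarily similar to the direct sum of $\widehat L$ and its complex conjugate. It has the required properties. $\square$

**Theorem 4.1.** *Assume* (2.2) *and* (II). *Let $L$ be admissible, with $\mathcal H(L)$ defined. If $\Gamma\ne0$, or if $L$ has order one, then $\rho(\mathcal H(L))\le1$.*

*Proof.* Taking $A=I$ in (II) gives (a).

Let $\Gamma\ne0$. The two sweeps send $x$ to $y$ and $y$ to $\mu x$ exactly when $W=(x,y)$ satisfies $WP_0+LWP_1+L^*WP_2=0$, where

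$$P_0=\begin{pmatrix}1-\omega_1&-\mu\\ -1&1-\omega_2\end{pmatrix},\quad P_1=\begin{pmatrix}\omega_1-\gamma_1&0\\ \gamma_1&\omega_2\end{pmatrix},\quad P_2=\begin{pmatrix}\omega_1&\gamma_2\mu\\ 0&\omega_2-\gamma_2\end{pmatrix}.$$

For $|\mu|>1$, the matrix $P_0$ is nonsingular by (a). We obtain (4.1) with the nonzero matrices $X=-P_1P_0^{-1}$ and $Y=-P_2P_0^{-1}$.

If these had a common invariant line, $\det(t_0P_0+t_1P_1+t_2P_2)$ would be a product of two linear forms. Since $\Gamma\ne0$, the forms

$$\xi_0=t_0-t_1-t_2,\qquad\xi_1=t_0-\gamma_1t_1,\qquad\xi_2=t_0-\gamma_2t_2$$

are independent. In these coordinates the determinant is

$$(\xi_1-\omega_1\xi_0)(\xi_2-\omega_2\xi_0)-\mu\xi_1\xi_2.$$

Its Hessian has determinant $2\omega_1\omega_2\mu(1-\mu)\ne0$, so it does not factor. Lemma 4.1 thus applies at any eigenvalue of $\mathcal H(L)$ with $|\mu|>1$, and contradicts (II).

Let $\Gamma=0$. Then $I-\gamma_2L^*=\gamma_2A+(1-\gamma_2)(I-\gamma_1L)$. In every order, therefore,

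$$\mathcal H(L)=h\big((I-\gamma_1L)^{-1}A\big),\qquad h(\nu)=(1-\omega_1\nu)\Big(1-\frac{\omega_2\nu}{\gamma_2\nu+1-\gamma_2}\Big).$$

The eigenvalue equation for $(I-\gamma_1L)^{-1}A$ is

$$(1-\nu)x=(1-\gamma_1\nu)Lx+L^*x.$$

Suppose that $L$ is a scalar and $|h(\nu_0)|>1$, where $\nu_0=A/(1-\gamma_1L)$. Then $\nu_0\ne1$ by (a). The equality $\gamma_1\nu_0=1$ holds for at most one value of $L$, which we avoid by a small perturbation. Lemma 4.1 with $r=1$ again contradicts (II). $\square$

**Corollary 4.1.** *Assume* (2.2), (II) *and $\Gamma\ne0$. For every admissible $L$, the polynomial $\det\mathcal N(\zeta)$ either vanishes identically or has no zero with $\operatorname{Re}\zeta>0$.*

*Proof.* An isolated zero in the right half-plane persists when $L$ is replaced by $tL$ with $t$ near $1$. Choose $t$ so that $\mathcal H(tL)$ is defined. Then $\mathcal N(1)=(Z_2+I)(Z_1+I)$ is nonsingular, so the zero differs from $1$. Lemma 2.1 gives $\rho(\mathcal H(tL))>1$, contrary to Theorem 4.1. $\square$

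*Proof that* (II) *implies* (III). Condition (a) has already been obtained. By Theorem 4.1, (2.5) and continuity, $SQ+k^2E\ge0$ for all $\lambda\in(\alpha,\beta)$ and all real $k$. This is (b).

For the remaining conditions let $\Gamma\ne0$. We apply Corollary 4.1 to three families of pairs $(A,T)$ of order two. Write

$$D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

*Condition* (c). Suppose that $S(\lambda_0)=0$ for some $\lambda_0\in(\alpha,\beta)$. Since $S(1)\ne0$, the function $S$ changes sign at $\lambda_0$, and (b) gives $Q(\lambda_0)=0$. Hence $p_1(\lambda_0)=-p_2(\lambda_0)=\sigma$, where $\sigma=\pm1$.

Take $A^{-1}=\lambda_0^{-1}I+\varepsilon D$ and $T=\varepsilon tJ$. As $\varepsilon\to0$,

$$\varepsilon^{-1}\mathcal N(\zeta)\to\chi_1(\zeta)D+t\chi_2(\zeta)J,$$

where

$$\chi_1=(\zeta-\sigma)d_1+(\zeta+\sigma)d_2,\qquad\chi_2=-(\zeta-\sigma)c_1+(\zeta+\sigma)c_2.$$

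These polynomials are linearly independent by (2.3). Choose $\zeta_0>0$ with $\chi_2(\zeta_0)\ne0$, and put $t=\chi_1(\zeta_0)/\chi_2(\zeta_0)$. The limiting determinant $t^2\chi_2^2-\chi_1^2$ is a nonzero polynomial vanishing at $\zeta_0$. By Hurwitz's theorem, this contradicts Corollary 4.1.

From now on assume $c_1c_2\ne0$ and $S>0$, and fix $\lambda,\lambda'\in(\alpha,\beta)$.

*Inequality* (3.1). If $\delta=0$, then $ES=F^2$ and there is nothing to prove. Let $\delta\ne0$. Let $A$ be real symmetric with eigenvalues $\lambda,\lambda'$ and first eigenvector $(\cos\varphi,\sin\varphi)^T$. Take $T=i\tau\operatorname{diag}(1,0)$ with $\tau$ real.

In $\mathcal N(z+i\tau c_1c_2/\delta)$ the terms in $\tau^2$ cancel. As $\tau\to\infty$,

$$\frac{\delta}{i\tau}\,\mathcal N\Big(z+\frac{i\tau c_1c_2}{\delta}\Big)\to\begin{pmatrix}E(A)_{11}+\delta^2z&c_2F(A)_{12}\\ c_1F(A)_{12}&c_1c_2S(A)_{22}\end{pmatrix},$$

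locally uniformly in $z$. The determinant of the limit has exactly one zero, which is real. By Hurwitz's theorem and Corollary 4.1, this zero is not positive. Thus $F(A)_{12}^2\le E(A)_{11}S(A)_{22}$. For $0<\varphi<\pi/2$, division by $\cos^2\varphi\sin^2\varphi$ gives

$$(F-F')^2\le ES+E'S'+ES'\cot^2\varphi+E'S\tan^2\varphi.$$

Taking the infimum over $\varphi$ proves (3.1).

*Inequality* (3.2). Take $A=\operatorname{diag}(\lambda,\lambda')$ and $T=tJ$ with $t$ real. Then $\det\mathcal N(\zeta)$ is a real quadratic with leading coefficient $SS'+\delta^2t^2>0$. It has no positive zero, so its constant term is nonnegative:

$$QQ'+(c_2^2p_1p_1'+c_1^2p_2p_2'+2c_1c_2)t^2+c_1^2c_2^2t^4\ge0.$$

Dividing by $t^2$ and taking the infimum over $t\ne0$ proves (3.2). This completes the proof of Theorem 3.1. $\square$

**Remark 4.1.** The parameters excluded by (2.2) are settled as follows.

If $\gamma_1=\gamma_2=0$, then $\mathcal H=(I-\omega_2A)(I-\omega_1A)$. Convergence on $\mathcal A(\alpha,\beta)$ is equivalent to $|(1-\omega_1\lambda)(1-\omega_2\lambda)|<1$ on $(\alpha,\beta)$. Indeed, the matrix of order $n$ with unit diagonal and all other entries $(\lambda-1)/(n-1)$ has the eigenvalue $\lambda$, and belongs to the class for large $n$.

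If $\omega_2=0\ne\omega_1$, the condition is $p_1>0$ on $(\alpha,\beta)$. It is sufficient because the sweep is then an energy contraction. For necessity, $A=I$ gives $p_1(1)>0$. The last part of the proof of Theorem 4.1, with $h(\nu)=1-\omega_1\nu$, gives $p_1\ge0$ on $(\alpha,\beta)$. Since $p_1$ is affine in $1/\lambda$, it is positive there.

The case $\omega_1=0\ne\omega_2$ follows by reversing the order of the unknowns. If $\omega_1=\omega_2=0$, then $\mathcal H=I$.

## 5. Some Concrete Convergence Domains

For the SAOR method we have $p_1=p_2$, and conditions (a) and (b) force $p_1>0$ on $(\alpha,\beta)$. This recovers the condition of [5]. With unequal sweeps, neither $p_1>0$ nor $p_2>0$ is necessary.

**Corollary 5.1.** *Let $\omega_1\omega_2\ne0$. The USOR method converges for every matrix in $\mathcal A(\alpha,\beta)$ if and only if*

$$\frac1{\omega_1}+\frac1{\omega_2}>1,\qquad\Big(\frac2{\omega_1}-1\Big)\Big(\frac2{\omega_2}-1\Big)\ge-\alpha^2.$$

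*Proof.* Here $c_1=c_2=1$, $p_j=d_j/\lambda$ with $d_j=2/\omega_j-1$, and $E=F=S$. By (2.6), conditions (a) and (b) amount to $d_1+d_2>0$ and $d_1d_2+\alpha^2\ge0$. Then (c) holds, (3.1) is the triangle inequality, and every term in (3.2) is nonnegative. $\square$

Thus the upper spectral bound plays no role for USOR. Any positive lower bound allows one relaxation factor to exceed $2$ or to be negative.

**Corollary 5.2.** *Let $\gamma_1=\gamma_2=\gamma\in(0,2)$ and $\omega_1\omega_2\ne0$, and put $\bar\omega=\gamma+(2-\gamma)/\beta$. The UAOR method converges for every matrix in $\mathcal A(0,\beta)$ if and only if*

$$\omega_1^2+\omega_2^2\le\bar\omega\,(\omega_1+\omega_2). \tag{5.1}$$

*Proof.* Put $\sigma=\omega_1+\omega_2$ and $P=\omega_1\omega_2$. The variable $t=\gamma+(2-\gamma)/\lambda$ ranges over $(\bar\omega,\infty)$, and $p_j=t/\omega_j-1$. Hence

$$E=\frac{\gamma^2}{P^2}(t\sigma-\omega_1^2-\omega_2^2),\qquad PS=t\sigma-2P,\qquad PQ=t^2-t\sigma+2P.$$

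So (b) implies (5.1).

Conversely, (5.1) gives $\sigma>0$ and $t\sigma>\omega_1^2+\omega_2^2$. It follows that $E>0$, $PS>(\omega_1-\omega_2)^2$ and $PQ>(t-\sigma)^2$. This proves (a), (b) and (c).

Condition (d) arises only for $P>0$. In that case $c>0$, the function $\ell=c_1-c_2$ is constant, and $F>0$ by (2.4). So (3.3) holds. The slopes of $E,S,F$ with respect to $t$ are $\gamma^2\sigma/P^2$, $\sigma/P$ and $2\gamma/P$. For $t'>t$, therefore,

$$E'S'\ge\frac{\gamma^2\sigma^2}{P^3}(t'-t)^2\ge\frac{4\gamma^2}{P^2}(t'-t)^2=(F'-F)^2,$$

which gives (3.1). $\square$

Separate contraction of the two sweeps gives the square $0<\omega_1,\omega_2\le\bar\omega$, and the SAOR condition gives its diagonal. The exact domain (5.1) is the disc circumscribed about this square. For example, $(\gamma_1,\omega_1;\gamma_2,\omega_2)=(1,\frac12;1,-\frac15)$ gives convergence for every Hermitian positive definite matrix. Its backward sweep alone diverges for every such matrix, because $p_2<0$.

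The last two examples show that neither inequality in (d) can be omitted.

**Example 5.1.** For the parameters $(2,1;-2,1)$ we have $S=Q=4/\lambda-2$, $E=4S$ and $F=2S-4$. Conditions (a)–(c) and (3.1) hold whenever $\beta\le2$. Inequality (3.2) becomes $|S^{-1/2}-S'^{-1/2}|\le1$. The method therefore converges on $\mathcal A(0,\beta)$ exactly when $\beta\le4/3$.

**Example 5.2.** For the parameters $(\frac{20}9,\frac83;\frac53,1)$ we have $c_1=5/6$, $c_2=5/3$ and $p_2=-4p_1=(2+1/\lambda)/3$. Conditions (a)–(c) and (3.2) hold whenever $\alpha\ge1/4$. However, $E\equiv0$ and $F$ is nonconstant, so (3.1) fails on every interval. The method thus fails to converge for some real symmetric matrices with unit diagonal that are arbitrarily close to the identity in the spectral norm, although $\mathcal H=0$ for $A=I$.
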